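# The Computational Price of Corruption in Linear Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much regret a polynomial-time learner must pay for corrupted rewards in a $d$-dimensional linear contextual bandit. The CW-OFUL algorithm of He, Zhou, Zhang and Gu pays $\tilde O(d)$ per unit of corruption. Over $K$ rounds of $\epsilon$-misspecification this amounts to $\tilde O(d\epsilon K)$, whereas the statistically optimal cost is $\tilde\Theta(\sqrt d\,\epsilon K)$. We show that the larger bound is the right one when the decision set is presented by a linear optimization solver. Assuming that Learning with Errors (LWE) is hard, for every $\nu>0$, every polynomial-time learner suffers regret $\Omega(\min\{1,d^{1-\nu}\epsilon\}K)$ over polynomial horizons. This holds with one finite decision set, no noise, known $\epsilon$, and full access to the source code of an exact solver. For learners that only call the solver, we prove a bound of the same kind unconditionally. Conversely, we give an algorithm that makes $2d$ solver calls per round and pays $O(d\log K)$ per unit of corruption, even against an adversary that sees its actions. Thus misspecification, weak corruption and strong corruption all cost an efficient learner $d^{1\pm o(1)}$ per unit.

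## 1 Introduction

We study linear contextual bandits whose rewards have been tampered with. In each of $K$ rounds, a learner picks a vector from a decision set in $\mathbb R^d$. It observes a noisy linear function of that vector plus a corruption. The quantity of interest is the regret caused by each unit of corruption.

He et al. (2022) asked whether a computationally efficient algorithm can achieve optimal regret in this problem, with decision sets that may change or be infinite. Their algorithm, CW-OFUL, has regret $\tilde O(d\sqrt K+dC)$, where $C$ is the total corruption. The term $dC$ is unavoidable if the adversary sees the action before corrupting it (Bogunovic et al., 2021).

For milder adversaries, smaller regret is possible. Under $\epsilon$-misspecification the optimal term is $\sqrt d\,\epsilon K$ (Lattimore et al., 2020; Foster et al., 2020). He et al. obtain $d\epsilon K$ and leave the gap as an open question. For an adversary that must commit before seeing the action, with budget $C'$, they obtain $dC'$. Liu et al. (2024) later improved this to $\sqrt d\,C'$ on a fixed decision set.

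All of these algorithms solve nonlinear problems over the decision set, such as maximizing a confidence bound or computing an optimal design. That is easy for a short list of actions. A large decision set, however, is usually presented by a program that maximizes linear functions over it, which is all one needs to act optimally when the reward parameter is known. This leads to the question we address:

> *If linear optimization over the decision set is easy, can an efficient learner improve on the factor $d$ of CW-OFUL?*

Up to a factor $d^{o(1)}$, it cannot, even under the mildest of these forms of corruption. Our contributions are the following.

- **A decision set that hides a long vector.** Under LWE, we construct a finite subset of the unit ball together with an exact solver for it. The set contains a vector of constant length. Yet no efficient algorithm reading the solver's code can find a member longer than $d^{-(1-\nu)/2}$ (Theorem 4.1).
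- **Regret lower bounds.** It follows that every polynomial-time learner pays $\Omega(d^{1-\nu})$ per unit of misspecification or weak corruption (Theorem 4.2). A learner that makes $Q$ black-box solver calls pays $\Omega(d/\sqrt{\log Q\log K})$, with no hardness assumption (Theorem 4.5).
- **A matching algorithm.** We replace weighted ridge regression by an estimator that pools the observations into $d$ signed sums. With $2d$ solver calls per round, it has regret $\tilde O(d^{3/2}\sqrt K+dC)$ for arbitrary decision sets (Theorem 4.7).

Table 1 places these results among the known ones.

**Table 1.** Regret under corruption. Lower bounds are capped at order $K$. Those in terms of $\epsilon K$ also hold with $C'$ in its place.

| Result | Regret | Access to the decision set |
|---|---|---|
| CW-OFUL (He et al., 2022) | $\tilde O(d\sqrt K+dC)$ | nonlinear maximization |
| Foster et al. (2020) | $\tilde O(d\sqrt K+\sqrt d\,\epsilon K)$ | nonlinear maximization |
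| Liu et al. (2024), fixed set | $\tilde O(d\sqrt K+\sqrt d\,C')$ | optimal design |
| Bogunovic et al. (2021) | $\Omega(dC)$ | unrestricted |
| Lattimore et al. (2020) | $\tilde\Omega(\sqrt d\,\epsilon K)$ | unrestricted |
| **Theorem 4.2**, under LWE | $\Omega(d^{1-\nu}\epsilon K)$ | solver's code, polynomial time |
| **Theorem 4.5** | $\tilde\Omega(d\epsilon K)$ | polynomially many solver calls |
| **Theorem 4.7** | $\tilde O(d^{3/2}\sqrt K+dC)$ | $2d$ solver calls per round |

### 1.1 Additional Related Work

**Bandits with Optimization Oracles.** Awerbuch and Kleinberg (2008) introduced barycentric spanners, which can be computed by linear optimization. Dani et al. (2008) observed that maximizing an ellipsoidal confidence bound is NP-hard in general. They replaced the ellipsoid by an $\ell_1$ ball, losing a factor $\sqrt d$. Similar losses appear in Zhu et al. (2022) and, for misspecified planning, in Tkachuk et al. (2023). Hardness of one subroutine does not rule out other algorithms. We know of no earlier proof that this loss in the misspecification term is necessary.

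**Bandits with Adversarial Rewards.** For a fixed decision set and changing reward parameters, Liu et al. (2024) obtained $\tilde O(d^{3/2}\sqrt K+dC)$ regret using continuous exponential weights. Di and Gu (2026) improved the statistical rate to $\tilde O(d\sqrt K+dC)$. Our algorithm treats a fixed parameter and changing decision sets.

**Convex Geometry and Obfuscation.** Oracle lower bounds for estimating the diameter of a convex body are due to Bárány and Füredi (1987) and, for randomized algorithms, Brieden et al. (2001). They do not apply to algorithms that can read the oracle's code. To handle such algorithms we use lockable obfuscation (Goyal et al., 2017; Wichs and Zirdelis, 2017). The idea of hiding a proximity test by first decoding and then comparing appears in Dodis and Smith (2005) and Wichs and Zirdelis (2017). Our new ingredient is a recursion that carries it to correlations near $d^{-1/2}$ while preserving exact linear optimization.

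**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\mathbb B$ for the Euclidean unit ball. The support function of a compact set $\mathcal D$ is $h_{\mathcal D}(u)=\max_{x\in\mathcal D}\langle u,x\rangle$. A quantity is *negligible* if it decays faster than every inverse polynomial. Tildes hide logarithmic factors.

## 2 Preliminaries

**Linear contextual bandit with corruption.** In round $k\in[K]$, the learner faces a compact decision set $\mathcal D_k$, which may depend on the past. It plays $x_k\in\mathcal D_k$ and observes
$$r_k=\langle\theta^*,x_k\rangle+\eta_k+c_k .$$

**Assumption 2.1.** We have $\mathcal D_k\subseteq\mathbb B$ and $\|\theta^*\|\le1$. Given the past and $x_k$, the noise $\eta_k$ is $1$-sub-Gaussian.

**Regret.** Performance is measured in uncorrupted rewards:
$$\mathrm{Regret}(K)=\sum_{k=1}^K\big(h_{\mathcal D_k}(\theta^*)-\langle\theta^*,x_k\rangle\big).$$

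**Corruption level.** We consider three adversaries.

- A *strong* adversary chooses $c_k$ after seeing $x_k$ and $\eta_k$, subject to $\sum_k|c_k|\le C$.
- A *weak* adversary first fixes a function $c_k(\cdot)$ on $\mathcal D_k$, subject to $\sum_k\sup_x|c_k(x)|\le C'$. Then $c_k=c_k(x_k)$.
- Under *$\epsilon$-misspecification*, $c_k=c(x_k)$ for one fixed function with $|c|\le\epsilon$.

Misspecification is weak corruption with $C'=\epsilon K$, and weak corruption is strong corruption with $C=C'$. The learner is told the relevant bound.

**Access to the decision set.** A *solver* for a finite set $\mathcal D\subset\mathbb Q^d$ is a deterministic program $\mathcal O$ that maps every $u\in\mathbb Q^d$ to an exact maximizer of $\langle u,\cdot\rangle$ over $\mathcal D$. Its running time is at most a fixed polynomial in its own length $|\mathcal O|$ and the length of $u$. Points of $\mathcal D$ have bit length at most $|\mathcal O|$.

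An *efficient learner* receives the code of a solver for $\mathcal D_k$ in round $k$. It may randomize and may use the code in any way. Its running time is polynomial in $K$ and in the length of its inputs.

**Assumption 2.2.** LWE with subexponential modulus-to-noise ratio is hard for polynomial-size circuits.

We use this assumption only through the existence of lockable obfuscation, stated in Lemma F.1.

## 3 Constructions

We first recall how a good action is hidden from a black-box learner, and why that fails when the code is visible. We then describe our decision set and our algorithm.

### 3.1 Existing Constructions

The statistical lower bounds of Du et al. (2020) and Lattimore et al. (2020) rest on near-orthogonality. A unit action has inner product about $d^{-1/2}$ with a random unit parameter $v$. Misspecification of that size can erase every reward the learner sees.

The diameter lower bounds rest on the same fact. For $\rho$ slightly above $d^{-1/2}$, polynomially many linear optimization queries cannot distinguish $\rho\mathbb B\cup\{\pm v\}$ from $\rho\mathbb B$.

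The two effects multiply. A learner that cannot find $v$ plays actions of length at most $\rho$. Their rewards are about $\rho/\sqrt d\approx1/d$, so misspecification near $1/d$ erases them.

The natural solver for this set contains $v$ in its code. One could try to draw $v$ from an error-correcting code, list-decode the query, and compare each candidate with a hash of $v$. This needs a code of superpolynomial size that is efficiently decodable at correlation near $d^{-1/2}$, and we know of none. Normalized graphs of polynomials over $\mathbb F_q$, for example, have $d=q^2$ and stop at correlation about $d^{-1/4}$. That only recovers the statistical bound.

### 3.2 Our Construction

We reduce the dimension in several secret steps. Each step divides the dimension by a security parameter $n$. It needs decoding only at correlation about $1/n$, however large the dimension is.

**One step.** Let $n$ be a power of $4$ and let $q=n^8$. For a key $w\in\{0,1\}^n$, define
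$$P_w(X)=\sum_{j=1}^{n}w(j)X^{j-1}\in\mathbb F_q[X],\qquad G_w=\{(x,P_w(x)):x\in\mathbb F_q\}.$$
Let $M\ge n^{32}$ be a power of $n$, and let $N=nM$. For every $a\in\mathbb F_q^2$, draw a public $M\times N$ matrix $\Gamma_a$. All entries are independent and uniform on $\{\pm M^{-1/2}\}$. Put
$$A_w=q^{-1/2}\sum_{a\in G_w}\Gamma_a .$$
This map preserves squared length in expectation, but stretches some vectors by about $\sqrt n$. The next lemma says that any stretched vector gives away the key.

**Lemma 3.1.** There is an absolute constant $\kappa\ge4$, a power of $4$, and a deterministic polynomial-time procedure $\mathrm{List}$ with the following properties for $n\ge\kappa^6$. Given $(\Gamma_a)$ and $u\in\mathbb Q^N$, the procedure outputs $J=\mathrm{poly}(n)$ keys. Moreover:

1. With probability at least $1-2e^{-N}$, for all keys $w$ and all $u\in\mathbb Q^N$,
$$\|A_w\|\le\sqrt{2\kappa n},\qquad\text{and}\qquad \|A_wu\|>2\|u\|\ \Longrightarrow\ w\in\mathrm{List}(u).$$
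2. For each fixed $w$ and $y\in\mathbb R^M$, with probability at least $1-4/N$ we have $\|A_w^\top y\|\ge\frac12\sqrt n\,\|y\|$.

**The decision set.** Fix an integer $t\ge1$ and let $d_i=n^{t+32-i}$ for $0\le i\le t$. For each $i\in[t]$, take an independent copy of the step above with $N=d_{i-1}$ and $M=d_i$, and an independent uniform key $w_i$. Write $A_i$ for the resulting matrix and $\mathrm{List}_i$ for its procedure. Define
$$B_0=I,\qquad B_i=\tfrac14A_iB_{i-1},\qquad \rho=\tfrac12(\kappa n)^{-t/2}.$$
Let $H_i$ be the public matrix from Lemma F.2, which satisfies $\|y\|\le\|H_iy\|_1\le2\|y\|$ on $\mathbb R^{d_i}$. The decision set is
$$\mathcal D=\bigcup_{i=0}^t\mathcal S_i,\qquad \mathcal S_i=\{\rho B_i^\top H_i^\top\sigma:\ \sigma\text{ is a vector of signs}\}.$$
It is finite and symmetric, and
$$\rho\|B_iu\|\ \le\ h_{\mathcal S_i}(u)=\rho\|H_iB_iu\|_1\ \le\ 2\rho\|B_iu\|.\tag{1}$$
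Anyone who knows $w_1,\dots,w_i$ can optimize over $\mathcal S_i$ by taking $\sigma=\mathrm{sign}(H_iB_iu)$.

**The locked programs.** Every point of $\mathcal D$ lies in $W^{-1}\mathbb Z^{d_0}$, for a power of two $W\le\mathrm{poly}(n)$ that does not depend on the random choices. By Lemma F.3, there is $b=\mathrm{poly}(n)$, with $b\ge d_0$, for which the following holds. Any rational objective can be efficiently replaced by an integer one in $[-2^b,2^b]^{d_0}$ that orders $W^{-1}\mathbb Z^{d_0}\cap\mathbb B$ in the same way.

For integer $u\in[-2^b,2^b]^{d_0}$ and $j\in[J]$, let
$$f_i(u,j)=\text{the }j\text{-th key of }\mathrm{List}_i(B_{i-1}u).$$
This circuit depends on $w_1,\dots,w_{i-1}$ but **not on $w_i$**. We pad it so that its size and depth do not depend on the random choices.

Let $\tilde f_i$ be its lockable obfuscation with lock $w_i$ and message $(1,w_1,\dots,w_{i-1})$. Thus $\tilde f_i(u,j)$ returns the message if $f_i(u,j)=w_i$, and returns $\bot$ otherwise. We say that $u$ *opens* $\tilde f_i$ if $\tilde f_i(u,j)\ne\bot$ for some $j$.

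**The solver.** The program $\mathcal O$ is assembled from the public matrices and $\tilde f_1,\dots,\tilde f_t$ alone. It works as follows.

1. Replace the objective by an equivalent integer vector $u$, as above.
2. Find the largest $\ell$ such that $u$ opens $\tilde f_\ell$. Set $\ell=0$ if there is none.
3. If $\ell\ge1$, read $w_1,\dots,w_{\ell-1}$ from the message. Then compute $w_\ell=f_\ell(u,j)$ at an index $j$ that opened the lock.
4. Return a maximizer over $\mathcal S_0\cup\dots\cup\mathcal S_\ell$.

Steps 2–4 are stored as one Boolean circuit.

We include the intermediate sets $\mathcal S_i$ in $\mathcal D$ so that no program has to release a key deeper than its own lock. This avoids circular dependence among the secrets. It allows the security proof to remove the programs one at a time, from last to first.

### 3.3 Our Algorithm

Applying the $\ell_1$ relaxation of Dani et al. (2008) to CW-OFUL enlarges its bonus by up to $\sqrt d$. The resulting bound has corruption term $d^{3/2}C$. To keep $dC$, we use an estimator whose confidence set is an $\ell_1$ ball from the start. Each observation is added, with a sign, to one of $d$ pools. As with barycentric spanners, the pool is chosen to increase a determinant as much as possible.

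**Algorithm 1 (Pooled OFUL).** The input is a radius $\beta$. Set $V_1=I$ and $y_1=0$. In each round $k$:

1. Call the solver for $\mathcal D_k$ on the $2d$ objectives $V_k^{-\top}(y_k\pm\beta e_i)$, $i\in[d]$.
2. Play the answer $x_k$ with the largest objective value, and observe $r_k$.
3. Using only $V_k$ and $x_k$, choose $i_k\in[d]$ and $s_k\in\{\pm1\}$ such that $s_k(V_k^{-1}x_k)_{i_k}=\|V_k^{-1}x_k\|_\infty$.
4. Set $V_{k+1}=V_k+s_kx_ke_{i_k}^\top$ and $y_{k+1}=y_k+s_kr_ke_{i_k}$.

## 4 Main Results

### 4.1 Learners That Read the Solver's Code

The first theorem records what the construction achieves.

**Theorem 4.1.** Suppose Assumption 2.2 holds, and fix $\nu\in(0,1)$. There is a constant $\gamma=\gamma(\nu)>0$ with the following property. For all large $d$, there is a random pair $(\mathcal D,\mathcal O)$, where $\mathcal D\subset\mathbb Q^d$ is finite and symmetric and $\mathcal O$ is generated in time $\mathrm{poly}(d)$, such that:

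- **(a)** With probability $1-o(1)$, we have $\mathcal D\subseteq\mathbb B$, some $v\in\mathcal D$ has $\|v\|\ge\gamma$, and $\mathcal O$ is a solver for $\mathcal D$.
- **(b)** Let any randomized circuit of size $\mathrm{poly}(d)$ receive $\mathcal O$ and output a list of rational vectors. Except with negligible probability, every $u$ in the list satisfies
$$h_{\mathcal D}(u)\le d^{-(1-\nu)/2}\|u\|.\tag{2}$$

Our main lower bound follows from it.

**Theorem 4.2.** Suppose Assumption 2.2 holds. Fix $\nu\in(0,1)$, an efficient learner and a polynomial $p$. Let $d$ be sufficiently large, let $K\le p(d)$, and let $\epsilon\in[0,1]$ be a rational with at most $p(d)$ bits. Then there is a noiseless $\epsilon$-misspecified instance, with the same finite decision set and solver in every round, on which
$$\mathrm{Regret}(K)\ \ge\ \frac{\gamma(\nu)^2}{2}\,\min\{1,\ d^{1-\nu}\epsilon\}\,K$$
with probability at least $0.9$.

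**Corollary 4.3.** Under Assumption 2.2, for any constants $a,\nu\in(0,1)$, no efficient learner guarantees expected regret
$$\mathrm{poly}(d,|\mathcal O|)\,K^{1-a}+\tilde O(d^{1-\nu}\epsilon K)$$
under $\epsilon$-misspecification. The same is true under weak corruption, with $C'$ in place of $\epsilon K$.

So for large decision sets, no efficient algorithm improves the terms $d\epsilon K$ and $dC'$ of He et al. (2022) by any power of $d$. This remains true if the corruption-free term is allowed to be far from optimal. The result does not apply to explicitly listed decision sets, or to learners given an oracle for nonlinear maximization.

**Remark 4.4.** Theorem 4.1 also limits the usual subroutines. If $x\in\mathcal D$ satisfies (2), then $\|x\|^2\le h_{\mathcal D}(x)$ and the symmetry of $\mathcal D$ give
$$\|x\|\le d^{-(1-\nu)/2},\qquad |\langle v,x\rangle|\le h_{\mathcal D}(x)\le d^{-(1-\nu)}.\tag{3}$$
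The first action of CW-OFUL is a longest vector of $\mathcal D$. By (3), an efficiently found action is shorter by a factor of at least $\gamma d^{(1-\nu)/2}$.

Likewise, let $\Sigma$ be the second moment matrix of an efficiently listed design on $\mathcal D$. Then
$$v^\top\Sigma^{-1}v\ \ge\ \frac{\|v\|^4}{v^\top\Sigma v}\ \ge\ \gamma^4d^{2-2\nu},$$
where the left side is infinite if $v$ lies outside the range of $\Sigma$. An optimal design achieves at most $d$, and an approximate barycentric spanner achieves $O(d^2)$. Spanners are therefore essentially the best efficiently computable designs.

### 4.2 Learners That Only Call the Solver

For black-box access, the hardness assumption can be dropped and the loss $d^\nu$ becomes logarithmic.

**Theorem 4.5.** Let $1\le Q,K\le e^{d/4}/8$ and $\epsilon\ge0$. Consider a computationally unbounded learner that accesses a fixed compact decision set through at most $Q$ calls to a linear optimization oracle. On some noiseless $\epsilon$-misspecified instance,
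$$\mathbb E[\mathrm{Regret}(K)]\ \ge\ \frac K4\min\Big\{1,\ \frac{d\epsilon}{2\sqrt{\log(8Q)\log(8K)}}\Big\}.$$

**Remark 4.6.** The dependence on $Q$ is tight up to logarithms of $d$ and $K$. Under misspecification, OFUL (Abbasi-Yadkori et al., 2011) has a valid confidence radius $\beta=\tilde O(\sqrt d)+\epsilon\sqrt K$, because its covariance matrix satisfies $\|\sum_{j<k}c_jx_j\|_{\Sigma_k^{-1}}\le\epsilon\sqrt K$. Its regret is then $\tilde O(\beta\sqrt{dK})$.

Following Kochol (1994), split the coordinates into $m=\lceil d/s\rceil$ blocks of size at most $s\le d$. Let $\mathcal N$ be the union of $1/2$-nets of the blocks' unit spheres, so that $|\mathcal N|\le d5^s$. The bonus
$$2\sqrt m\,\beta\max_{g\in\mathcal N}\langle g,\Sigma_k^{-1/2}x\rangle$$
lies between the OFUL bonus and $2\sqrt m$ times it. It needs $|\mathcal N|$ oracle calls per round, and gives regret $\tilde O\big((d^{3/2}\sqrt K+d\epsilon K)/\sqrt s\big)$.

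### 4.3 A Matching Upper Bound

**Theorem 4.7.** Suppose Assumption 2.1 holds and the adversary is strong with budget $C$. Let $\delta\in(0,1)$, and run Algorithm 1 with
$$\beta=\Big\lceil\sqrt d+C+\sqrt{2K(d+\log(1/\delta))}\Big\rceil .$$
With probability at least $1-\delta$,
$$\mathrm{Regret}(K)\le2\beta d\log_2(1+K/d)=\tilde O(d^{3/2}\sqrt K+dC).$$

For rational rewards, Algorithm 1 is an efficient learner, since its state consists of signed sums of actions and rewards. Taking $C=\epsilon K$ or $C=C'$ shows that the exponent of $d$ in Theorems 4.2 and 4.5 cannot be raised.

## 5 Conclusion and Future Work

Statistically, a unit of misspecification costs about $\sqrt d$ and a unit of strong corruption costs about $d$. For efficient learners on solver-presented decision sets, this distinction disappears under LWE. The factor $d$ of CW-OFUL is optimal up to $d^{o(1)}$ for both, and linear optimization suffices to attain it.

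Our results concern the corruption term. We do not claim that the term $d^{3/2}\sqrt K$ in Theorem 4.7 is optimal. Our hard sets are cryptographic, and the bounds for them are asymptotic in $d$. It would be interesting to determine the price for sets described by small linear programs, and to base the lower bound on a worst-case assumption.

## Appendix A: Proof of Theorem 4.1

Choose $t$ with $t/(t+32)>1-\nu$. Given $d$, let $n$ be the largest power of $4$ with $d_0=n^{t+32}\le d$. For large $d$ we have $n^t\ge d^{1-\nu}$. Since $\kappa\ge4$,
$$4\rho\le n^{-t/2}\le d^{-(1-\nu)/2}.\tag{4}$$
We use the construction of Section 3.2 and pad $\mathcal D$ with zero coordinates. Discarding the extra coordinates of $u$ preserves $h_{\mathcal D}(u)$ and does not increase $\|u\|$, so we may work in $\mathbb R^{d_0}$. As $t$ is constant, $n$ and $d$ are polynomially related, and the construction takes polynomial time.

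Let $\mathcal E$ be the event that part 1 of Lemma 3.1 holds at every level and that every $\tilde f_i$ is correct on all inputs. By Lemmas 3.1 and F.1, $\mathcal E$ fails with negligible probability.

**Lemma A.1.** On $\mathcal E$, let $u\in[-2^b,2^b]^{d_0}$ be an integer vector with $h_{\mathcal S_i}(u)>h_{\mathcal S_{i-1}}(u)$. Then $u$ opens $\tilde f_i$.

*Proof.* By (1), $2\|B_iu\|>\|B_{i-1}u\|$. Since $B_i=\frac14A_iB_{i-1}$, this means $\|A_iB_{i-1}u\|>2\|B_{i-1}u\|$. Lemma 3.1 gives $w_i\in\mathrm{List}_i(B_{i-1}u)$. Hence $f_i(u,j)=w_i$ for some $j$. ∎

**Lemma A.2.** Let a polynomial-size randomized circuit receive the public matrices and $\tilde f_1,\dots,\tilde f_t$, and output a list of integer vectors in $[-2^b,2^b]^{d_0}$. The probability that one of them opens some $\tilde f_i$ is negligible.

*Proof.* For $0\le i\le t$, define experiment $i$ as follows. The programs $\tilde f_1,\dots,\tilde f_i$ are generated as in the construction. For $i'>i$, the program $\tilde f_{i'}$ is an obfuscation of the constant circuit $0^n$, with lock $w_{i'}$ and an all-zero message. The circuit and message are padded to their original sizes. Let $p_i$ be the probability that some output vector opens some program. This event can be tested in polynomial time from the programs and the outputs, without the keys.

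Compare experiments $i$ and $i-1$. In both, the earlier programs do not involve $w_i$ by construction. The later programs do not involve $w_i$ because they have been replaced. So $w_i$ is used only as the lock of program $i$, and is independent of that program's circuit and message.

By averaging, fix the matrices, the other keys and the other programs without decreasing $|p_i-p_{i-1}|$. What remains is a polynomial-size distinguisher between two obfuscations with a uniform lock. Lemma F.1(ii) shows that $|p_i-p_{i-1}|$ is negligible.

In experiment $0$, a program can be opened only if its lock is $0^n$ or its obfuscation is incorrect. So $p_0$ is negligible. Hence so is $p_t$, which is the probability in the statement. ∎

**Proof of (a).** On $\mathcal E$, every $i\le t$ satisfies
$$\|B_i\|\le(\sqrt{2\kappa n}/4)^i\le(\kappa n)^{t/2}.$$
By (1), $h_{\mathcal D}(u)\le\|u\|$ for all $u$. Thus $\mathcal D\subseteq\mathbb B$.

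Next, $B_t^\top e_1=4^{-t}A_1^\top\cdots A_t^\top e_1$. Condition on the keys and apply part 2 of Lemma 3.1 to the independent matrices $A_t,\dots,A_1$ in that order. With probability at least $1-4t/n^{32}$, this gives $\|B_t\|\ge(\sqrt n/8)^t$. Then, by (1),
$$\max_{x\in\mathcal D}\|x\|=\max_{\|u\|=1}h_{\mathcal D}(u)\ \ge\ \rho\|B_t\|\ \ge\ \tfrac12(64\kappa)^{-t/2}=:\gamma .$$

Finally, we check the solver on $\mathcal E$. Step 1 preserves the maximizers, because $\mathcal D\subseteq W^{-1}\mathbb Z^{d_0}\cap\mathbb B$. Step 3 recovers the true keys, because the programs are correct. Let $i^*$ be the smallest index maximizing $h_{\mathcal S_i}(u)$. If $i^*\ge1$, Lemma A.1 shows that $u$ opens $\tilde f_{i^*}$. In all cases $\ell\ge i^*$, so step 4 returns a maximizer over all of $\mathcal D$.

**Proof of (b).** Work on $\mathcal E$, and suppose an output $u$ violates (2). Then $u\neq0$, and (4) gives $h_{\mathcal D}(u)>4\rho\|u\|$. Rescale $u$ so that $\|u\|_\infty=2^b$, and round it to an integer vector $\tilde u$ with $\|\tilde u-u\|\le\sqrt{d_0}$. Support functions of subsets of $\mathbb B$ are $1$-Lipschitz, so
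$$h_{\mathcal D}(\tilde u)>4\rho\|u\|-\sqrt{d_0},\qquad h_{\mathcal S_0}(\tilde u)\le2\rho\|u\|+\sqrt{d_0}.$$
For large $n$ we have $\rho\|u\|\ge\rho2^b>\sqrt{d_0}$. Hence $h_{\mathcal D}(\tilde u)>h_{\mathcal S_0}(\tilde u)$, and some $i$ has $h_{\mathcal S_i}(\tilde u)>h_{\mathcal S_{i-1}}(\tilde u)$. By Lemma A.1, $\tilde u$ opens $\tilde f_i$.

Assembling $\mathcal O$, running the given circuit and rounding its outputs together form a circuit of the kind in Lemma A.2. The probability of a violation is therefore negligible. ∎

## Appendix B: Proof of Theorem 4.2 and Corollary 4.3

**Proof of Theorem 4.2.** Draw $(\mathcal D,\mathcal O)$ from Theorem 4.1. Define the *reference run* by giving the learner $d,K,\epsilon$ and $\mathcal O$, and returning reward $0$ in every round. Halt it if it exceeds its polynomial time bound.

With $K$ and $\epsilon$ hard-wired, the reference run is a polynomial-size circuit whose only input is $\mathcal O$. So with probability $1-o(1)$, part (a) holds and all of its actions satisfy (2). This is uniform in $K$ and $\epsilon$, since part (b) allows their worst values to be hard-wired for each $d$. By averaging, for large $d$ we can fix a pair $(\mathcal D,\mathcal O)$ satisfying (a) for which all reference actions satisfy (2) with probability at least $0.9$.

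Take $v\in\mathcal D$ with $\|v\|\ge\gamma$, and define
$$\tau=\min\{1,d^{1-\nu}\epsilon\},\qquad\theta^*=\tau v,\qquad c(x)=-\langle\theta^*,x\rangle\,\mathbf 1\{|\langle\theta^*,x\rangle|\le\epsilon\}.\tag{5}$$
This instance satisfies Assumption 2.1 and is $\epsilon$-misspecified. By (3), any $x\in\mathcal D$ satisfying (2) has
$$|\langle\theta^*,x\rangle|\le\tau d^{-(1-\nu)}\le\epsilon,$$
so its observed reward is $0$.

Run the learner on this instance with the same random bits as in the reference run. When all reference actions satisfy (2), induction on $k$ shows that the two runs coincide. For large $d$, each round then has regret at least
$$\tau\big(\gamma^2-d^{-(1-\nu)}\big)\ge\tau\gamma^2/2 .$$
Summing over the rounds proves the theorem. ∎

**Proof of Corollary 4.3.** Apply Theorem 4.2 with $\nu/2$ in place of $\nu$ and with $\epsilon=1/d$. The expected regret is $\Omega(d^{-\nu/2}K)$. The solver's length is bounded by a polynomial in $d$ that does not depend on $K$. So when $K$ is a sufficiently large fixed power of $d$, the claimed guarantee is $\tilde O(d^{-\nu}K)$. This is a contradiction for large $d$. The same instance is weakly corrupted with $C'=\epsilon K$. ∎

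## Appendix C: Proof of Theorem 4.5

Put $\rho=\sqrt{2\log(8Q)/d}$ and $\rho'=\sqrt{2\log(8K)/d}$. Both are at most $1/\sqrt2$.

In the reference run, the decision set is $\rho\mathbb B$ and all rewards are $0$. The oracle answers a query $u\neq0$ with $\rho u/\|u\|$, and answers $0$ with $0$. This is a valid instance, so its actions satisfy $\|x_k\|\le\rho$.

Draw a uniform unit vector $v$ independently of this run. By Lemma F.6 and a union bound, with probability at least $1/2$, all reference queries $u$ and actions $x_k$ satisfy
$$|\langle u,v\rangle|\le\rho\|u\|,\qquad|\langle x_k,v\rangle|\le\rho\rho'.\tag{6}$$

Now take the decision set $\rho\mathbb B\cup\{\pm v\}$, with an oracle that gives the reference answer whenever that answer is optimal. Let $\tau=\min\{1,\epsilon/(\rho\rho')\}$, and define $\theta^*=\tau v$ and $c$ as in (5).

On the event (6), every oracle answer and reward agrees with the reference run, so the runs coincide. Each round has regret at least $\tau(1-\rho\rho')\ge\tau/2$. The expected regret, averaged over $v$, is thus at least $\tau K/4$. Some fixed $v$ attains this bound. ∎

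## Appendix D: Proof of Theorem 4.7

**Sum of the bonuses.** Let $\omega_k=\|V_k^{-1}x_k\|_\infty$. The matrix determinant lemma gives
$$\det V_{k+1}=(1+s_ke_{i_k}^\top V_k^{-1}x_k)\det V_k=(1+\omega_k)\det V_k .$$
In particular, every $V_k$ is invertible. The column norms of $V_{K+1}$ sum to at most $d+K$. Hadamard's inequality and the AM–GM inequality give $\det V_{K+1}\le(1+K/d)^d$. Therefore
$$\sum_{k=1}^K\min\{1,\omega_k\}\le\sum_{k=1}^K\log_2(1+\omega_k)\le d\log_2(1+K/d).\tag{7}$$

**Confidence set.** By the update rule,
$$y_k-V_k^\top\theta^*=-\theta^*+\sum_{j<k}s_jc_je_{i_j}+\sum_{j<k}s_j\eta_je_{i_j}.$$
The first two terms have $\ell_1$ norms at most $\sqrt d$ and $C$. The $\ell_1$ norm of the third is
$$\max_{\sigma\in\{\pm1\}^d}\ \sum_{j<k}\sigma_{i_j}s_j\eta_j .$$
For fixed $\sigma$, this sum is a martingale with conditionally $1$-sub-Gaussian increments, because $(i_j,s_j)$ is determined before $\eta_j$. By the maximal Azuma–Hoeffding inequality, it ever exceeds $\sqrt{2K(d+\log(1/\delta))}$ with probability at most $\delta e^{-d}$. A union bound over $\sigma$ shows that, with probability at least $1-\delta$, we have $\|y_k-V_k^\top\theta^*\|_1\le\beta$ for all $k$.

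On this event, the estimate $\theta_k=V_k^{-\top}y_k$ satisfies, for every $x$,
$$|\langle\theta_k-\theta^*,x\rangle|=|\langle y_k-V_k^\top\theta^*,V_k^{-1}x\rangle|\le\beta\|V_k^{-1}x\|_\infty.\tag{8}$$

**Regret.** The largest of the $2d$ objectives at a point $x$ equals $\langle\theta_k,x\rangle+\beta\|V_k^{-1}x\|_\infty$. So $x_k$ maximizes this index over $\mathcal D_k$. Applying (8) twice gives
$$h_{\mathcal D_k}(\theta^*)\le\langle\theta_k,x_k\rangle+\beta\omega_k\le\langle\theta^*,x_k\rangle+2\beta\omega_k .$$
The regret of a round is also at most $2$, and $\beta\ge1$. It is therefore at most $2\beta\min\{1,\omega_k\}$. Summing and using (7) completes the proof. ∎

## Appendix E: Proof of Lemma 3.1

For $u\in\mathbb R^N$, define the symmetric $q^2\times q^2$ matrix $E(u)$ by
$$E(u)_{aa'}=\langle\Gamma_au,\Gamma_{a'}u\rangle-\mathbf 1\{a=a'\}\|u\|^2 .$$
Let $z_w=q^{-1/2}\mathbf 1_{G_w}$, which is a unit vector. Then
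$$\|A_wu\|^2=\|u\|^2+z_w^\top E(u)z_w.\tag{9}$$

**A uniform bound on $E(u)$.** We show that, with probability at least $1-2e^{-N}$,
$$\|E(u)\|_F\le\kappa n\|u\|^2\qquad\text{for all }u.\tag{10}$$

Fix a unit vector $u$ and a $q^2\times q^2$ matrix $S$ with $\|S\|_F=1$. Let $\xi$ be the vector of all random signs, indexed by matrix, row and column. Then
$$\langle S,E(u)\rangle=\xi^\top T\xi-\operatorname{tr}T,\qquad T=M^{-1}\,S\otimes I_M\otimes uu^\top .$$
Here $\|T\|_F^2=1/M$ and $\|T\|\le1/M$. Since $\kappa n/4\ge1$, Lemma F.4 gives
$$\Pr\big(|\langle S,E(u)\rangle|>\kappa n/4\big)\le2e^{-c_0\kappa nM/4}=2e^{-c_0\kappa N/4}.$$

Take a $1/4$-net of the unit vectors $u$, of size at most $9^N$. Take a $1/2$-net of the matrices $S$, of size at most $5^{q^4}\le5^N$. The expression $\langle S,E(u)\rangle$ is a quadratic form in $u$ and is linear in $S$. Passing from each net to its sphere therefore loses a factor of at most $2$ (Vershynin, 2018, Section 4.4). So (10) fails with probability at most $2\cdot45^Ne^{-c_0\kappa N/4}$. This is at most $2e^{-N}$ for a large enough absolute constant $\kappa$.

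Equations (9) and (10) give $\|A_w\|^2\le1+\kappa n\le2\kappa n$.

**The list.** For $u\neq0$, the procedure computes, in exact arithmetic, the set of heavy columns
$$F=\{a\in\mathbb F_q^2:\ \|E(u)e_a\|^2\ge\|u\|^4/q\}.$$
Using Lemma F.5, it lists all keys $w$ with $|G_w\cap F|>2\sqrt{n|F|}$. It then pads the list with copies of $0^n$ to a fixed length $J=\mathrm{poly}(n)$. For $u=0$ it outputs only padding.

Assume (10), normalize $\|u\|=1$, and suppose $\|A_wu\|>2$. By (10), $|F|\le\kappa^2n^2q$. By (9), $z_w^\top E(u)z_w>3$, so
$$3<\|E(u)z_w\|\le q^{-1/2}\sum_{a\in G_w}\|E(u)e_a\|\le1+\kappa n\sqrt{|G_w\cap F|/q}.$$
In the last step, the at most $q$ light columns contribute at most $1$ in total. The heavy columns are bounded by Cauchy–Schwarz and (10). For $n\ge\kappa^6$, it follows that
$$|G_w\cap F|>\frac{4q}{\kappa^2n^2}=\frac{4n^6}{\kappa^2}\ \ge\ 2\kappa n^{11/2}\ \ge\ 2\sqrt{n|F|}.$$
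So $w$ is listed. This proves part 1.

**Stretching.** Fix $w$ and a unit vector $y$. The $N$ coordinates of $A_w^\top y$ are independent weighted sums of random signs. Each has second moment $1/M$ and fourth moment at most $3/M^2$. Thus $\|A_w^\top y\|^2$ has mean $n$ and variance at most $2N/M^2$. By Chebyshev's inequality,
$$\Pr\big(\|A_w^\top y\|^2<n/4\big)\le\frac{2N/M^2}{(3n/4)^2}=\frac{32}{9N}\le\frac4N .$$
This proves part 2. ∎

## Appendix F: Auxiliary Lemmas

**Lemma F.1** (Lockable obfuscation; Goyal et al., 2017; Wichs and Zirdelis, 2017). Under Assumption 2.2, there is a randomized polynomial-time algorithm $\mathrm{Obf}$ with the following behavior. It takes a circuit $f$ with $n$ output bits, a lock $w\in\{0,1\}^n$ and a message $\mu$, and returns a circuit $\tilde f$. When $f$ and $\mu$ have size $\mathrm{poly}(n)$:

- **(i)** Except with negligible probability, for all inputs $z$, $\tilde f(z)=\mu$ if $f(z)=w$, and $\tilde f(z)=\bot$ otherwise.
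- **(ii)** Let $f'$ have the same input length, output length, size and depth as $f$, and let $|\mu'|=|\mu|$. For uniform $w$, every polynomial-size circuit has negligible advantage in distinguishing $\mathrm{Obf}(f,w,\mu)$ from $\mathrm{Obf}(f',w,\mu')$. The distinguisher may depend on $f,f',\mu,\mu'$, but is not given $w$.

The cited papers state security through a simulator that sees only size parameters. Applying that statement twice gives (ii).

**Lemma F.2** (Alon et al., 1986; Berger, 1997). In time $\mathrm{poly}(m)$, one can construct a matrix $H$ with $\|y\|\le\|Hy\|_1\le2\|y\|$ for all $y\in\mathbb R^m$. Its entries are $\pm2/L$, where $L\le\mathrm{poly}(m)$ is a power of two.

To see this, take as rows the $L$ members of a four-wise independent family of sign vectors, scaled by $2/L$. For a uniform member $\sigma$, the fourth moment bound gives $\|y\|/\sqrt3\le\mathbb E|\langle\sigma,y\rangle|\le\|y\|$.

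**Lemma F.3** (Frank and Tardos, 1987). Given $u\in\mathbb Q^d$ and a positive integer $Z$, one can compute in polynomial time a vector $\bar u\in\mathbb Z^d$ with $\|\bar u\|_\infty\le2^{4d^3}Z^{d(d+2)}$ such that $\mathrm{sign}\langle\bar u,z\rangle=\mathrm{sign}\langle u,z\rangle$ for all $z\in\mathbb Z^d$ with $\|z\|_1\le Z-1$.

Section 3.2 uses this with $Z=2Wd_0+1$.

**Lemma F.4** (Hanson–Wright inequality; Rudelson and Vershynin, 2013). There is an absolute constant $c_0>0$ such that, for a vector $\xi$ of independent uniform signs, any square matrix $T$ and any $s>0$,
$$\Pr\big(|\xi^\top T\xi-\operatorname{tr}T|>s\big)\le2\exp\big(-c_0\min\{s^2/\|T\|_F^2,\ s/\|T\|\}\big).$$

**Lemma F.5** (Sudan, 1997; Guruswami and Sudan, 1999). Given any set $F\subseteq\mathbb F_q^2$, one can list all polynomials of degree at most $n$ whose graphs contain more than $2\sqrt{n|F|}$ points of $F$. This takes deterministic time $\mathrm{poly}(n,q)$.

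**Lemma F.6** (Ball, 1997, Lemma 2.2). If $v$ is a uniform unit vector in $\mathbb R^d$, then for every fixed $u$ and $s\in[0,1)$,
$$\Pr\big(|\langle u,v\rangle|>s\|u\|\big)\le2e^{-ds^2/2}.$$
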